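\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{chngcntr}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\lid}{\mathsf d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\mathrm d}

\title{Minimax Rate for Local Intrinsic Dimension Estimation on Stratified Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion-guided methods assign a local intrinsic dimension (LID) to each data point. Their minimax theory has so far concerned a smoothed surrogate, the FLIPD field, on a single manifold, where the LID is constant. We determine the minimax rate for the LID itself when it varies. The data lie within distance $\eta$ of an unknown union of $\beta$-smooth sheets of dimensions $d_1<\dots<d_J$, which may cross, touch, overlap and have boundary. Their densities are bounded and measurable, with a lower bound of order $n^{-a}$, $a\in[0,\infty]$. With $\delta=\min_j(d_{j+1}-d_j)$ and $\kappa=\beta\min_j(d_{j+1}-d_j)/d_j$, the minimax squared risk has exact order
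\[
 \eta^{\delta}+\min\Big\{\Big(\frac{\log n}{n^{1-a}}\Big)^{\kappa},\ n^{-\kappa/(1+\kappa)}\Big\}.
\]
This can be much smaller than $1/n$, and it does not improve when the dimensions of the training points are revealed. It is attained by thresholding the integrated FLIPD curve of a learned model. For $a=\eta=0$, the empirical denoising score matching solution, although minimax for the FLIPD field, is polynomially suboptimal for the LID, as is every estimator that uses only distances from the query. We also give a label-free rule for choosing the noise scale. It adapts to $\beta$ and $a$ down to a risk of nearly $1/n$, and we prove that no rule adapts below $1/n$.
\end{abstract}

\section{Introduction}

High-dimensional data are rarely equally complex everywhere. A collection of images mixes families with few degrees of freedom and families with many, and it is better described by a union of manifolds of several dimensions than by one manifold. The \emph{local intrinsic dimension} (LID) of a point is the dimension of the piece that produced it. Classical estimators read it from the distances to neighboring observations \citep{levina}. More recent ones read it from a generative model \citep{tempczyk,stanczuk,kamkari,yeats}.

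The FLIPD method of \citet{kamkari} measures how a Gaussian kernel mass grows with its scale. For a probability measure $Q$ on $\R^D$, let
\begin{equation}\label{eq:flipd}
 Z_\sigma(Q,x):=\int e^{-\|u-x\|^2/(2\sigma^2)}\,Q(\dd u),
 \qquad
 T_\sigma(x;Q):=\sigma\partial_\sigma\log Z_\sigma(Q,x).
\end{equation}
If $q_\sigma$ is the density of $Q*N(0,\sigma^2I_D)$, the Fokker--Planck equation gives $T_\sigma=D+\sigma^2\{\Delta\log q_\sigma+\|\nabla\log q_\sigma\|^2\}$, so a diffusion model for $Q$ can evaluate this field. On a $d$-dimensional manifold it tends to $d$ as $\sigma\to0$ \citep{leung}. \citet{seo} proved that its bias is $O(\sigma^2)$ and that its minimax risk is of order $(n\sigma^d)^{-1}$ over a range of scales. They also showed that the empirical denoising score matching (DSM) solution attains this rate.

In their model the dimension is fixed, and they leave supports of varying dimension open. Two things change on such supports.
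\begin{enumerate}
\item The LID becomes an unknown function, and so a statistical target in its own right.
\item The bias of the FLIPD field is no longer uniformly small. A lower-dimensional piece dominates the kernel mass of every point within distance $\sigma$ of it.
\end{enumerate}
The second effect calls for a very small $\sigma$, while the empirical DSM solution needs many observations within distance $\sigma$. We therefore ask:
\begin{center}
\emph{How accurately can a varying LID be estimated from $n$ observations,\\
and can a diffusion-guided estimator reach that accuracy?}
\end{center}

The closest earlier work is that of \citet{aamari24}. For mixtures of immersed $C^2$ manifolds with densities bounded below, they reconstruct each layer at its optimal rate by detecting thin slabs that hold many observations, and they assign the observations to layers. In that setting ($\beta=2$, $a=\eta=0$) our upper bound essentially follows from their reconstruction rate. \citet{martinez} prove consistency of a score-based LID estimator on stratified spaces, under an accuracy assumption on the learned score. \citet{kim} and \citet{block} study the dimension of a single manifold. To our knowledge, the minimax rate for a varying LID was not known for any smoothness.

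Several of our tools have precedents. The local construction combines the slabs of \citet{aamari24} with local polynomials \citep{aamari19} and a discrete Remez inequality in the spirit of \citet{yomdin}. The exponent $\kappa/(1+\kappa)$ reflects the number of random points that a smooth surface can pass through \citep{arias}. The validation rule is a form of the excess-mass principle \citep{polonik}. The lower bounds use moment matching \citep{lepski} and a constrained-risk argument \citep{brown}.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Exact minimax rate.} Theorems~\ref{thm:lower} and~\ref{thm:upper} give the rate in the abstract, including its logarithmic factor, for every $\beta>1$. They need no condition on how the sheets meet and no smoothness of the densities, and they cover rare strata and bounded noise.

\item \textbf{Suboptimality of empirical DSM.} Theorem~\ref{thm:dsm} shows that the plug-in FLIPD estimator gains nothing from the smoothness of the support. Neither does any other function of the distances from the query to the data.

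\item \textbf{Learned models and scale selection.} The integrated FLIPD curve of any model rarely underestimates the LID. This yields an oracle inequality for choosing the model and the scale without labels (Theorem~\ref{thm:oracle}).

\item \textbf{Limit of adaptation.} Theorem~\ref{thm:adapt} shows that adaptation is free when $(1-a)\kappa\le1$ and, without noise, impossible otherwise.

\item \textbf{Fixed configurations.} Theorem~\ref{thm:instance} bounds the risk for each arrangement of the sheets, from above and below, by the mass of a thin tube.
\end{itemize}

As an example, take noiseless data on $C^2$ curves and surfaces. The minimax risk is of order $(\log n/n)^2$ when the densities are bounded below, and $n^{-2/3}$ when they are not. In the first case, distance-based estimators cannot beat $n^{-1}$, and the plug-in FLIPD estimator cannot beat $n^{-1/2}$.

\section{Main Results}

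Appendix~\ref{app:prelim} fixes notation and states the published facts that we use. The proofs follow in the remaining appendices, in the order of the statements.

\subsection{Statistical Models}

Fix integers $1\le d_1<\dots<d_J\le D$ with $J\ge2$, a smoothness $\beta>1$, and bounds $K\in\mathbb N$ and $L\ge1$. Let
\[
 \cG_e(\beta,L):=\big\{g:[-1,2]^e\to\R^D:\ \|g\|_{C^\beta}\le L,\ \ \|g(u)-g(v)\|\ge\|u-v\|/L\ \text{for all }u,v\big\}.
\]
We call $g([0,1]^e)$ an $e$-dimensional \emph{sheet} and $g([-1,2]^e)$ its \emph{extension}.

For $w,\eta\in[0,1]$, the class $\cP(\beta,w,\eta)$ consists of the laws $P$ of triples $(X,Y,\lid)$ generated as follows. There are at most $K$ maps $g_k\in\cG_{e_k}(\beta,L)$ with $e_k\in\{d_1,\dots,d_J\}$, and measurable functions $f_k:[0,1]^{e_k}\to[w,L]$ with $\sum_k\int f_k=1$. A pair $(k,U)$ is drawn with density $f_k(u)$, and
\[
 X=g_k(U),\qquad \lid=e_k,\qquad \|Y-X\|\le\eta.
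\]
The noise $Y-X$ is otherwise arbitrary. Every compact immersed $C^\beta$ manifold is a finite union of sheets, for suitable $L$. When $w=0$, the components may have arbitrarily small weights and irregular supports, such as cusps.

We observe $Y_1,\dots,Y_n$ from independent copies of the triple, and the query $Y$ from one further copy. The risk of a measurable estimator and the minimax risk are
\[
 \cR_n(\widehat d,P):=\E\,|\widehat d(Y;Y_1,\dots,Y_n)-\lid|^2,
 \qquad
 \mathfrak R_n:=\inf_{\widehat d}\ \sup_{P\in\cP(\beta,w_n,\eta)}\cR_n(\widehat d,P).
\]
Here $w_n:=n^{-a}/L$ for a fixed $a\in[0,\infty]$, with $w_n=0$ if $a=\infty$. For estimators with values in $\{d_1,\dots,d_J\}$, the risk is comparable to the probability of a wrong answer.

For $j<J$ put $\delta_j:=d_{j+1}-d_j$ and $\kappa_j:=\beta\delta_j/d_j$, and let $\delta:=\min_j\delta_j$ and $\kappa:=\min_j\kappa_j$. Define
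\begin{align}
 \sigma_j&:=\eta\vee\min\Big\{\Big(\frac{\log n}{n^{1-a}}\Big)^{\beta/d_j},\ \sigma_j^*\Big\},
 \qquad \sigma_j^*:=n^{-\beta/(d_j+\beta\delta_j)},\label{eq:sigma}\\
 \rho_n&:=\eta^\delta+\min\Big\{\Big(\frac{\log n}{n^{1-a}}\Big)^{\kappa},\ n^{-\kappa/(1+\kappa)}\Big\}
 \ \asymp\ \max_{j<J}\sigma_j^{\delta_j}.\label{eq:rho}
\end{align}
Constants may depend on $D,K,L,\beta,a$, but not on $n,\eta$ or $P$. Statements about rates hold for all $n$ larger than such a constant. The upper bounds hold for all $K$ and $L$. The lower bounds assume that $K$ and $L$ exceed a constant depending on $D$ and $\beta$.

\subsection{FLIPD Field and the LID}

The label $\lid$ does not depend on how the law $P_X$ of $X$ is cut into sheets. It is the zero-noise limit of the FLIPD field.

\begin{proposition}\label{prop:lid}
For every $P\in\cP(\beta,0,\eta)$, almost surely $\lim_{\sigma\to0}T_\sigma(X;P_X)=\lid$.
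\end{proposition}

For $\eta=0$, the risk $\cR_n$ is thus the integrated squared risk of \citet{seo}, taken at $\sigma=0$.

\subsection{Minimax Lower Bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
We have $\mathfrak R_n\gtrsim\rho_n$. This remains true if the estimator is also given the labels $\lid_1,\dots,\lid_n$.
\end{theorem}

The logarithm comes from sheets that branch. Where two sheets coincide, one of them may rise in a small bump that contains no observation. The other sheet fills the gap, so the data show no hole. An estimator must then treat a whole tube around the sheets as ambiguous.

\subsection{Empirical Denoising Score Matching}

Let $\eta=0$ and let $\widehat P_n$ be the empirical law. The FLIPD field of the exact empirical DSM solution is $\widehat T_\sigma(x):=T_\sigma(x;\widehat P_n)$ \citep{seo}. Call an estimator \emph{radial} if it is a function of the distances $\|x-X_i\|$, $i\le n$, from the query $x$. This includes the local maximum-likelihood estimator of \citet{levina}. It also includes every function of the curve $\sigma\mapsto\widehat T_\sigma(x)$, such as its value at a knee or a plateau.

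\begin{theorem}[Suboptimality]\label{thm:dsm}
Let $a=\eta=0$ and $j<J$.
\begin{enumerate}
\item[(i)] There are $P_0\in\cP(\beta,1/L,0)$ and $\sigma_0>0$ such that, under $P_0$ and for every $0<\sigma\le\sigma_0$,
\[
 \PP\big(|\widehat T_\sigma(X)-\lid|>\tfrac12\big)\gtrsim n^{-\delta_j/d_{j+1}}.
\]
The same holds after clipping $\widehat T_\sigma$ to $[0,D+1]$.
\item[(ii)] If $d_{j+1}<D$, every radial estimator has maximal risk $\gtrsim n^{-\delta_j/d_j}$ over $\cP(\beta,1/L,0)$.
\end{enumerate}
\end{theorem}

When $d_J<D$, the best exponent available to radial estimators is therefore at most $\kappa/\beta$.

\subsection{Learned Models and Scale Selection}\label{sec:rules}

Since $Z_\sigma(Q,y)\to1$ as $\sigma\to\infty$, the area under the FLIPD curve of a model $Q$ is
\[
 \int_s^\infty T_\sigma(y;Q)\,\frac{\dd\sigma}{\sigma}=-\log Z_s(Q,y).
\]
A \emph{test} is a triple $(Q,s,t)$, where $Q$ is a probability measure, $s,t>0$ and $s\ge\eta$. A point $y$ \emph{passes} if this area is at most $\log(1/t)$, that is, if $Z_s(Q,y)\ge t$. A \emph{rule} $\phi$ consists of one test $(Q_j,s_j,t_j)$ for each level $j<J$. It returns the smallest $d_j$ whose test is passed, and $d_J$ if none is. Its \emph{price} is
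\[
 b(\phi):=C_F\sum_{j<J}s_j^{d_{j+1}}/t_j,
\]
where $C_F=C_F(D,K,L)$ is the constant of Lemma~\ref{lem:mass}. We also allow an empty test, which no point passes and which adds nothing to the price.

\begin{theorem}[Label-free selection]\label{thm:oracle}
Let $P\in\cP(\beta,0,\eta)$. Every rule satisfies $P(\phi(Y)<\lid)\le b(\phi)$. Let $\Phi$ be a countable family of rules, fixed independently of the data, with weights $\pi(\phi)>0$ that sum to at most one. If $\widehat\phi$ minimizes
\begin{equation}\label{eq:criterion}
 \frac1{nd_J}\sum_{i=1}^n\phi(Y_i)+3b(\phi)+\frac{2\log(1/\pi(\phi))}{n}
\end{equation}
over $\Phi$, then
\[
 \cR_n(\widehat\phi,P)\le2d_J^2\,\inf_{\phi\in\Phi}\Big\{P(\phi(Y)>\lid)+3b(\phi)+\frac{2\log(1/\pi(\phi))+4}{n}\Big\}.
\]
\end{theorem}

So the price controls underestimation, however poor the model is, and the average reported dimension on held-out data reveals overestimation. A related one-sided property of the mean denoising loss appears in \citet{yeats}.

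For a pretrained model, closeness in distribution is enough, and no control of a divergence on the support is needed. Write $H^2(p,q):=\int(\sqrt p-\sqrt q)^2$.

\begin{proposition}\label{prop:pretrained}
Let $P\in\cP(\beta,1/L,0)$, $0<\sigma\le1$, and let $Q$ be any probability measure. For a small constant $\theta$, the rule with tests $(Q,\sigma,\theta\sigma^{d_j})$ has risk
$\lesssim\sigma^\delta+H^2\big(P_X*N(0,\sigma^2I_D),\,Q\big)$.
\end{proposition}

\subsection{Minimax Upper Bound}

\begin{theorem}[Matching upper bound]\label{thm:upper}
There is a rule $\widehat\phi$, learned from $Y_1,\dots,Y_n$, whose maximal risk over $\cP(\beta,w_n,\eta)$ is $\lesssim\rho_n$. Consequently,
\[
 \mathfrak R_n\asymp\eta^\delta+\min\Big\{\Big(\frac{\log n}{n^{1-a}}\Big)^{\kappa},\ n^{-\kappa/(1+\kappa)}\Big\}.
\]
\end{theorem}

At level $j$ the rule uses a scale of order $\sigma_j$. When $a=\eta=0$, this is far below the spacing of the observations, and $n\sigma_j^{d_j}\to0$. The model $Q_j$ must therefore put mass between the observations, which the empirical DSM solution does not do. If the sheets are densely sampled, $Q_j$ is spread over local polynomial patches supported by the data. Otherwise it is selected from a net of smooth sheets by \eqref{eq:criterion}.

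If $a=\eta=0$ and $\kappa>1$, then $n\rho_n\to0$. Applying the rule to each observation, with that observation left out, then recovers all $n$ labels with probability tending to one.

\subsection{Adaptation}

\begin{theorem}[Adaptation and its limit]\label{thm:adapt}
\leavevmode
\begin{enumerate}
\item[(i)] There is an estimator that depends only on $D,K,L,\eta$ and $d_1,\dots,d_J$ such that, for every $\beta>1$ and $a\in[0,\infty]$,
\[
 \sup_{P\in\cP(\beta,w_n,\eta)}\cR_n(\widehat d,P)\lesssim\rho_n+\frac{\log\log n}{n}.
\]
\item[(ii)] Let $\eta=0$ and $a<1$. There are a law $P_0$, belonging to the class for every smoothness, and a constant $c>0$ such that, for every estimator,
\[
 \cR_n(\widehat d,P_0)\le c\,n^{-(1-a)\kappa}
 \quad\Longrightarrow\quad
 \sup_{P\in\cP(\beta,w_n,0)}\cR_n(\widehat d,P)\ge c/n.
\]
\end{enumerate}
\end{theorem}

If $(1-a)\kappa\le1$, the extra term in (i) is negligible. If $(1-a)\kappa>1$, then by (ii) an estimator that is rate-optimal for some larger smoothness is polynomially suboptimal for $\beta$.

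\subsection{Fixed Configurations}

The worst case has one sheet lying inside another. Other arrangements can be easier. Let $M_j$ be the union of the $d_j$-dimensional sheets of $P$, and let $M_j^+$ be the union of their extensions. For a set $M$, put
\[
 \Theta_j(M,r):=P\big(\lid>d_j,\ \dist(X,M)\le r\big).
\]

\begin{theorem}[Bounds for each configuration]\label{thm:instance}
Let $a=\eta=0$.
\begin{enumerate}
\item[(i)] For every $A>0$ there are an estimator and a constant $C$ such that, for all $P\in\cP(\beta,1/L,0)$,
\[
 \cR_n(\widehat d,P)\le C\sum_{j<J}\Theta_j\big(M_j^+,\,C(\log n/n)^{\beta/d_j}\big)+Cn^{-A}.
\]
\item[(ii)] Suppose that $P\in\cP(\beta,1/L,0)$ has all its maps in $\cG_{e_k}(\beta,L/2)$, and let $j<J$. Let $\mathcal N_j(P)$ consist of the laws in $\cP(\beta,1/L,0)$ with the same $f_k$ and with maps within $n^{-\beta/d_j}$ of the $g_k$ in supremum norm. Then
\[
 \inf_{\widehat d}\sup_{P'\in\mathcal N_j(P)}\cR_n(\widehat d,P')\gtrsim\Theta_j\big(M_j,\,c\,n^{-\beta/d_j}\big).
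\]
\end{enumerate}
\end{theorem}

For closed manifolds the sheets can be chosen so that $M_j^+=M_j$. If two of them, of dimensions $d_1<d_2$, meet transversally, then $\Theta_1(M_1,r)\asymp r^{D-d_1}$. The local rate is then $n^{-\beta(D-d_1)/d_1}$ up to a logarithmic factor. Part (i), applied with the list $1,\dots,D$, also shows that the dimensions present need not be known when $a=\eta=0$.

\section{Conclusion}

The difficulty of estimating a varying LID is set by how precisely the lower-dimensional strata can be located, and by how much higher-dimensional mass lies within that distance of them. A FLIPD curve attains the resulting rate when it comes from a model that generalizes below the spacing of the data. Optimality for the FLIPD field at a prescribed scale does not carry over to the LID.

Our estimators establish rates and are not meant for practice. Their constants grow quickly with the dimensions, and the search over a net of sheets takes exponential time. It remains open whether gradient training of a score network reaches these rates, and what the exact rate is under Gaussian noise.

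\appendix
\counterwithin{theorem}{section}
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

\subsection{Notation and Cited Facts}

Put $\ell:=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ is the largest of the supremum norms of the derivatives of order $0,\dots,\ell$ and the $(\beta-\ell)$-H\"older constant of the derivative of order $\ell$. Derivatives carry their operator norms. If $\|g\|_{C^\beta}\le L$ on a cube of side $h$, its Taylor polynomial of degree $\ell$ at a corner has error at most $C_Th^\beta$ on that cube, where $C_T:=LD^{\beta/2}$. The letters $c,C$ denote positive constants that may change between occurrences. We use three published results.
\begin{enumerate}
\item[(F1)] For $0<\sigma\le1$, the ball of radius $2L$ in $C^\beta([0,1]^e;\R^D)$ contains a $\sigma$-net for the supremum norm with at most $\exp(C\sigma^{-e/\beta})$ elements. The constant $C$ is locally bounded in $\beta$ \citep[Theorem~2.7.1 and its proof]{vw}.
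\item[(F2)] If $E$ is a measurable subset of a cube $R\subset\R^d$ with $\vol(E)\ge\theta\vol(R)$, every real polynomial $q$ of degree at most $\ell$ satisfies $\sup_R|q|\le(4d/\theta)^\ell\sup_E|q|$ \citep{bg}.
\item[(F3)] If a finite measure $\mu$ is absolutely continuous with respect to $e$-dimensional Hausdorff measure on an $e$-rectifiable set, then $r^{-e}\mu(B(x,r))$ has a positive finite limit as $r\to0$, for $\mu$-almost every $x$ \citep[Theorem~2.83]{afp}.
\end{enumerate}

\subsection{Local Geometry}

\begin{lemma}\label{lem:mass}
There is $C_F=C_F(D,K,L)$ such that, for $P\in\cP(\beta,0,\eta)$, $e\le D$, $z\in\R^D$, $r>0$, and $s>0$ with $s\ge\eta$,
\[
 P(\lid\ge e,\ \|X-z\|\le r)\le C_Fr^e,
 \qquad
 \E\big[\exp\{-\|Y-z\|^2/(2s^2)\}\mathbf 1\{\lid\ge e\}\big]\le C_Fs^e.
\]
\end{lemma}

\begin{proof}
The preimage of $B(z,r)$ under $g_k$ has diameter at most $2Lr$, and hence mass at most $L(2Lr)^{e_k}$. This gives the first bound with constant $KL(2L)^D$ for $r\le1$, and the bound is trivial for $r>1$. If $is\le\|Y-z\|<(i+1)s$, then $\|X-z\|\le(i+2)s$. So the second bound holds with the constant multiplied by $\sum_{i\ge0}(i+2)^D\exp(-i^2/2)$.
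\end{proof}

\begin{lemma}\label{lem:defining}
There are constants $r_0,C$ with the following property. For $g\in\cG_e(\beta,L)$ and $x_0\in g([0,1]^e)$, there is a map $F:B(x_0,r_0)\to\R^D$ with $\|F\|_{C^\beta}\le C$ that vanishes on the sheet and satisfies $\dist(y,g([-1,2]^e))\le\|F(y)\|$.
\end{lemma}

\begin{proof}
Write $x_0=g(u_0)$. Let $\Pi$ be the orthogonal projection onto the range $T$ of $g'(u_0)$, and let $\varphi(u):=\Pi(g(u)-x_0)$. The map $\varphi'(u_0):\R^e\to T$ has an inverse of norm at most $L$, and $\varphi'$ is uniformly H\"older because $\beta>1$. The inverse function theorem gives constants $r_1<1$ and $r_0<r_1/L$ such that $\varphi$ is injective on $B(u_0,r_1)$, with an inverse $\chi$ that is defined on the ball of radius $r_0$ in $T$ and has bounded $C^\beta$ norm there. Set
\[
 F(y):=y-g\big(\chi(\Pi(y-x_0))\big).
\]
The norm and distance bounds are immediate. If $y=g(u)\in B(x_0,r_0)$, then $\|u-u_0\|\le Lr_0<r_1$. Hence $\chi(\Pi(y-x_0))=u$ and $F(y)=0$.
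\end{proof}

\subsection{Proof of Proposition~\ref{prop:lid}}

Let $\mu_e:=P(X\in\cdot\,,\ \lid=e)$. A sheet of dimension less than $e$ is compact and is covered by $O(r^{1-e})$ balls of radius $r$. By Lemma~\ref{lem:mass} it is $\mu_e$-null, so $\mu_e$-almost every $x$ is at positive distance from all such sheets. Sheets of larger dimension give $B(x,r)$ mass $O(r^{e+1})$. By (F3), $r^{-e}P_X(B(x,r))$ therefore has a positive finite limit for $\mu_e$-almost every $x$. In particular it is bounded over $r>0$. Integration by parts and dominated convergence give
\[
 T_\sigma(x;P_X)=\frac{\int_0^\infty P_X(B(x,\sigma t))\,(t^3-2t)\exp(-t^2/2)\,\dd t}{\int_0^\infty P_X(B(x,\sigma t))\,t\exp(-t^2/2)\,\dd t}
 \longrightarrow(e+2)-2=e.
\]
This proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Hidden Bumps}

The \emph{core} of a cube is the concentric cube of half its side. In each dimension, fix a smooth function $\psi$ that is compactly supported in the open unit cube and equals one on its core. Let $\psi_R$ be its rescaling to a cube $R$. Suppose that the cubes $R$ have side $h\le1$ and disjoint interiors. By scaling, there is a constant $c_0\in(0,\frac12]$ such that
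\begin{equation}\label{eq:bump}
 \Big\|\epsilon\sum_R\psi_R\,\xi_R\Big\|_{C^\beta}\le\frac1L,
 \qquad\epsilon:=c_0h^\beta,
\end{equation}
for all vectors $\xi_R$ of norm at most one.

Fix $j<J$, write $d=d_j$, and work in $\R^d\times\R^{\delta_j}\subset\R^D$. Let $1/h$ be an integer, and cut $[0,1]^d$ into cells $R$ of side $h$. Take $\omega\in(0,\frac14]$ and $\xi=(\xi_R)$, with each $\xi_R$ in the unit ball of $\R^{\delta_j}$. Let $P_\xi$ be the noiseless law with three sheets:
\begin{itemize}
\item the box $[0,1]^d\times[-\frac12,\frac12]^{\delta_j}$, with constant density $\frac12$;
\item the flat sheet $u\mapsto(u,0)$, with constant density $\frac12-\omega$;
\item the moving sheet $u\mapsto\big(u,\epsilon\sum_R\psi_R(u)\xi_R\big)$, with constant density $\omega$.
\end{itemize}
If $\omega\ge w$, $K\ge3$ and $L\ge4\sqrt D$, then $P_\xi\in\cP(\beta,w,0)$. The law $P_0$, with all $\xi_R=0$, does not depend on $h$, $\omega$ or $\beta$.

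Let $\cR_R(P)$ be the part of $\cR_n(\widehat d,P)$ that comes from queries whose first $d$ coordinates lie in $R$.

\begin{lemma}\label{lem:cell}
Fix an estimator, which may use the training labels. Fix a cell $R$ and all coordinates of $\xi$ other than $\xi_R$. Write $P^\theta$ for the law with $\xi_R=\theta$. There are $\alpha_-,\alpha_+\ge0$ with $\alpha_-+\alpha_+\ge\frac12$ such that, for $\theta$ uniform in the unit ball,
\[
 \cR_R(P^0)\gtrsim h^d\,h^{\beta\delta_j}\,\alpha_-,
 \qquad
 \E_\theta\cR_R(P^\theta)\gtrsim h^d\,\omega e^{-4\omega nh^d}\,\alpha_+.
\]
\end{lemma}

\begin{proof}
Let $G$ be the event that at most $nh^d$ training points have label $d$ and lie over $R$. Under $P^0$ the expected number of such points is $nh^d/2$, so $G$ has probability at least $\frac12$. Let $W$ be an independent uniform point of $B:=\operatorname{core}(R)\times B(0,\epsilon)\subset\R^d\times\R^{\delta_j}$. With the training sample drawn from $P^0$, define
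\[
 \alpha_-:=\PP\big(G,\ \widehat d(W)\le d+\tfrac12\big),
 \qquad
 \alpha_+:=\PP\big(G,\ \widehat d(W)>d+\tfrac12\big).
\]
Queries from the box have label at least $d+1$ and density $\frac12$ on $B$. Hence $\cR_R(P^0)\ge\frac18\vol(B)\alpha_-$, which is the first bound.

Let $\nu$ be $P^0$ with the contribution of the moving sheet over $R$ removed. Then $P^\theta\ge\nu$ for every $\theta$. Under $P^0$ the two $d$-dimensional sheets coincide over $R$. So $\dd\nu/\dd P^0=1-2\omega\ge e^{-4\omega}$ at points with label $d$ over $R$, and $\dd\nu/\dd P^0=1$ elsewhere. Therefore
\[
 (P^\theta)^{\otimes n}\ge\nu^{\otimes n}\ge e^{-4\omega nh^d}\,\mathbf 1_G\,(P^0)^{\otimes n},
\]
and the right side does not depend on $\theta$. With probability $\omega(h/2)^d$, the query comes from the moving sheet over the core of $R$. It then has label $d$ and equals $(u,\epsilon\theta)$, which is uniform on $B$ after averaging over $\theta$. This gives the second bound.
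\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:lower}}

Draw the $\xi_R$ independently. Each is zero with probability $\frac12$ and uniform in the unit ball otherwise. Apply Lemma~\ref{lem:cell} conditionally on the other coordinates, and sum over the $h^{-d}$ cells. For $\omega\ge w_n$ this gives
\begin{equation}\label{eq:master}
 \mathfrak R_n\gtrsim\min\big\{h^{\beta\delta_j},\ \omega e^{-4\omega nh^d}\big\}.
\end{equation}

Suppose that $a<\kappa_j/(1+\kappa_j)$, and choose $\gamma>0$ with $a+\gamma<(1-a)\kappa_j$. Take $\omega=n^{-a}/4$ and $1/h=\lceil\{n^{1-a}/(\gamma\log n)\}^{1/d}\rceil$. The second term in \eqref{eq:master} is at least $n^{-a-\gamma}/4$, which exceeds the first for large $n$. Thus $\mathfrak R_n\gtrsim(\log n/n^{1-a})^{\kappa_j}$.

Suppose instead that $a\ge\kappa_j/(1+\kappa_j)$. Take $\omega=n^{-\kappa_j/(1+\kappa_j)}/4$ and $1/h=\lceil n^{1/(d+\beta\delta_j)}\rceil$. Then $4\omega nh^d\le1$, and both terms are of order $n^{-\kappa_j/(1+\kappa_j)}$.

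For the noise term, draw $X=(u,v)$ from $P_0$. Set $Y=(u,0)$ if $\|v\|\le\eta/2$, and $Y=X$ otherwise. On the flat sheet, $Y$ has density $\frac12$ jointly with label $d$, and density $c\eta^{\delta_j}$ jointly with label $d_{j+1}$. Even an estimator that knows this law has risk $\gtrsim\eta^{\delta_j}$.

Together these bounds give $\mathfrak R_n\gtrsim\sigma_j^{\delta_j}$ for every $j<J$, with or without the training labels.\qed

\section{Proof of Theorem~\ref{thm:dsm}}

Write $d=d_j$ and $d'=d_{j+1}$.

\subsection{The Plug-in Estimator}

Take $P_0$ from Appendix~\ref{app:lower}, and put $r:=n^{-1/d'}$. By \eqref{eq:flipd}, $\widehat T_\sigma(x)$ is a weighted average of the numbers $\|X_i-x\|^2/\sigma^2$.

Suppose that $\sigma\le r/\sqrt{d'+1}$. With probability at least $\frac14$, the query $(u,v)$ has label $d'$ and $\|v\|\ge\frac14$. The ball of radius $r$ around it then has mass $O(1/n)$, so it is empty with probability bounded below. In that case $\widehat T_\sigma\ge d'+1$.

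Suppose that $r/\sqrt{d'+1}<\sigma\le\sigma_0$. Let $x=(u,v)$ with $u\in[\frac14,\frac34]^d$ and $t:=\|v\|/\sigma\le\frac12$. Gaussian integration over the flat sheet and the box gives
\begin{align*}
 Z_\sigma(P_0,x)&=\tfrac12(2\pi)^{d/2}\sigma^d\{e^{-t^2/2}+O(\sigma)\},\\
 \sigma\partial_\sigma Z_\sigma(P_0,x)&=\tfrac12(2\pi)^{d/2}\sigma^d\{(d+t^2)e^{-t^2/2}+O(\sigma)\}.
\end{align*}
The empirical versions of these quantities are unbiased and have variance $O(\sigma^d/n)$. Also, $n\sigma^d\gtrsim n^{1-d/d'}\to\infty$. For small $\sigma_0$ and large $n$, Chebyshev's inequality gives $\widehat T_\sigma(x)\le d+\frac13$ with probability at least $\frac12$. Queries of this form with label $d'$ have probability $\gtrsim\sigma^{\delta_j}\gtrsim n^{-\delta_j/d'}$.

Clipping to $[0,D+1]$ preserves both conclusions.\qed

\subsection{Radial Estimators}

Let $S$ be the unit sphere of $\R^{d+1}$, and work in $\R^{d+1}\times\R^{\delta_j}\subset\R^D$. Let $\mathsf U$ and $\mathsf U_z$ be the uniform laws on $S\times[-1,1]^{\delta_j}$ and $S\times\{z\}$. Put $h:=n^{-1/d}$, $z_k:=(3kh,0,\dots,0)$ for $1\le k\le d$, and
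\[
 P_*:=\frac12\mathsf U+\frac1{2d}\sum_{k=1}^d\mathsf U_{z_k}.
\]
Fix $v$ with $\|v\|\le h$, and put $z_0:=v$ and $\tau_k:=\|z_k-v\|^2/h^2$. The nodes $\tau_0,\dots,\tau_d$ lie in $[0,(3d+1)^2]$ and are at least one apart. The divided-difference coefficients $\prod_{i\ne k}(\tau_k-\tau_i)^{-1}$ are therefore of comparable size. A common multiple $(\lambda_k)$ of them satisfies
\[
 \lambda_0\ge c,\qquad\max_k|\lambda_k|=\frac1{4d},\qquad\sum_{k=0}^d\lambda_k\tau_k^i=0\quad(0\le i<d).
\]
Thus $P_v:=P_*+\sum_{k=0}^d\lambda_k\mathsf U_{z_k}$ is a probability measure. Cover $S$ by finitely many smooth sheets, and share the uniform density equally where they overlap. This shows that $P_*$ and all the $P_v$ belong to $\cP(\beta,1/L,0)$ when $K$ and $L$ are large enough.

Let $\mu$ and $\mu'$ be the laws of $\|X_1-x\|^2$ under $P_*$ and $P_v$, for $x\in S\times\{v\}$. They do not depend on the choice of $x$. The signed measure $\mu'-\mu$ has density $\sum_k\lambda_kp(s-h^2\tau_k)$, where $p(s)\propto\{s(4-s)\}^{d/2-1}$ on $(0,4)$. Put $r(s):=s\wedge(4-s)$ and $I:=\{s:r(s)\ge2(3d+1)^2h^2\}$.

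Outside $I$, the total variation of $\mu'-\mu$ is $O(h^d)$. On $I$, the density of $\mu$ is at least $c\,r(s)^{d/2-1}$. By Taylor's formula and the vanishing moments, the density of $|\mu'-\mu|$ on $I$ is at most $Ch^{2d}r(s)^{-d/2-1}$. Hence
\[
 H^2(\mu,\mu')\lesssim h^d+h^{4d}\int_Ir(s)^{-3d/2-1}\,\dd s\lesssim h^d=\frac1n.
\]
It follows that $1-\operatorname{TV}(\mu^{\otimes n},\mu'^{\otimes n})\ge\frac12(1-H^2/2)^{2n}\ge2c_1$ for a constant $c_1>0$. For a radial estimator, therefore,
\[
 \PP_{P_*}\big(\widehat d(x)\le d+\tfrac12\big)+\PP_{P_v}\big(\widehat d(x)>d+\tfrac12\big)\ge2c_1.
\]
If the second probability is at least $c_1$ for some $v$, then $\cR_n(\widehat d,P_v)\ge\lambda_0c_1/4$. Otherwise the first is at least $c_1$ for every $\|v\|\le h$, and the queries from $\mathsf U$ give $\cR_n(\widehat d,P_*)\gtrsim h^{\delta_j}$.\qed

\section{Proofs for Learned Models}

\subsection{Proof of Theorem~\ref{thm:oracle}}

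If $\phi(Y)<\lid$, then $Y$ passes some test $j$ with $\lid\ge d_{j+1}$. By Fubini's theorem and Lemma~\ref{lem:mass},
\[
 \E\big[Z_{s_j}(Q_j,Y)\mathbf 1\{\lid\ge d_{j+1}\}\big]\le C_Fs_j^{d_{j+1}}.
\]
Markov's inequality and a union bound give $P(\phi(Y)<\lid)\le b(\phi)$.

For $\phi\in\Phi$, let $U_\phi$ and $V_\phi$ be the positive and negative parts of $(\phi(Y)-\lid)/d_J$. They lie in $[0,1]$, and $\E V_\phi\le b(\phi)$. Write $\overline U_\phi,\overline V_\phi$ for their sample means, and $\lambda_\phi:=n^{-1}\log(1/\pi(\phi))$. Up to a term that does not depend on $\phi$, the criterion \eqref{eq:criterion} equals
\[
 \Gamma(\phi):=\overline U_\phi-\overline V_\phi+3b(\phi)+2\lambda_\phi.
\]
A minimizer exists, because only finitely many $\lambda_\phi$ lie below any given level.

By convexity, $\E e^{-U_\phi}\le e^{-\E U_\phi/2}$ and $\E e^{V_\phi}\le e^{2\E V_\phi}$. For $z\ge0$, each of the inequalities
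\[
 \overline U_\phi\ge\tfrac12\E U_\phi-\lambda_\phi-z/n,
 \qquad
 \overline V_\phi\le2\E V_\phi+\lambda_\phi+z/n
\]
thus fails with probability at most $\pi(\phi)e^{-z}$. Let $\zeta$ be the least $z\ge0$ for which both hold for all $\phi$. Then $\E\zeta\le2$, and for every $\phi$,
\[
 \tfrac12(\E U_\phi+\E V_\phi)-2\zeta/n\ \le\ \Gamma(\phi)\ \le\ \overline U_\phi+3b(\phi)+2\lambda_\phi.
\]
Use the left inequality for $\widehat\phi$, with expectations over the query only, and the right one for a fixed $\phi$. Then take expectations in $\Gamma(\widehat\phi)\le\Gamma(\phi)$. The theorem follows because $\E U_\phi\le P(\phi(Y)>\lid)$ and $|\phi(Y)-\lid|^2\le d_J^2(U_\phi+V_\phi)$.\qed

\subsection{Proof of Proposition~\ref{prop:pretrained}}

The price is $O(\sigma^\delta/\theta)$, so it remains to bound the probability that a query with label $d=d_j$ fails test $j$. Take a maximal $2\sigma$-separated set $x_1,\dots,x_m$ among the points of $M_j$ that fail. By Lemma~\ref{lem:mass}, this probability is at most $Cm\sigma^d$.

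Let $E$ be the union of the disjoint open balls $B(x_i,\sigma)$. Failure implies $Q(E)\le2\theta m\sigma^d$. The lower bound on the densities gives $P_X(B(x_i,\sigma/2))\ge c\sigma^d$. So $P_\sigma:=P_X*N(0,\sigma^2I_D)$ satisfies $P_\sigma(E)\ge cm\sigma^d$. For small $\theta$ we have $Q(E)\le P_\sigma(E)/4$, and therefore
\[
 H^2(P_\sigma,Q)\ge\big(\sqrt{P_\sigma(E)}-\sqrt{Q(E)}\big)^2\gtrsim m\sigma^d.
\]
This proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

All the tests in this appendix have one form. Given a finite set $V$ and a scale $s$, let $Q$ be uniform on $V$ and put $t:=e^{-1/2}/|V|$. We call this the test $(V,s)$, and we use the empty test if $V=\emptyset$. Every point within distance $s$ of $V$ passes. At level $j$, the test adds $O(|V|s^{d_{j+1}})$ to the price.

\subsection{Supported Patches}

Fix $j<J$ and write $d=d_j$. A polynomial map $p:\R^d\to\R^D$ of degree at most $\ell$ is \emph{admissible} if its derivatives of order $0,\dots,\ell$ at the origin have norm at most $L$ and $\|p'(0)v\|\ge\|v\|/L$ for all $v$.

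Given $h,\sigma>0$ and an integer $N$, cut $[0,h]^d$ into $(2N)^d$ equal closed subcubes. Call an admissible $p$ \emph{supported} if, for each subcube $R$, some observation $Y_i$ lies within distance $\sigma$ of $p(R)$. Define
\[
 \widehat S:=\bigcup\big\{p([0,h]^d):p\text{ is supported}\big\}.
\]

\begin{lemma}\label{lem:patch}
Fix $A,\gamma>0$. There are constants $N,\Lambda,C,n_0$, depending only on $A,\gamma,D,K,L,\beta$, with the following property. Suppose that $P\in\cP(\beta,w,\eta)$, $n\ge n_0$, and
\begin{equation}\label{eq:conditions}
 nwh^d\ge\Lambda\log n,
 \qquad
 \eta+C_Th^\beta\le\sigma\le h/\Lambda,
 \qquad
 nh^d\sigma^{\delta_j}\le n^{-\gamma}.
\end{equation}
Then, with probability at least $1-n^{-A}$, both of the following hold:
\begin{enumerate}
\item[(a)] every point within distance $\eta$ of $M_j$ is within distance $\sigma$ of $\widehat S$;
\item[(b)] every point of $\widehat S$ is within distance $C\sigma$ of $M_j^+$.
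\end{enumerate}
In particular, $\widehat S$ is then empty if $P$ has no $d$-dimensional sheet.
\end{lemma}

\begin{proof}
We choose an integer $N_1$, then $N$, then $\Lambda$, and finally $n_0$. Generic constants in this proof do not depend on these choices. The conditions imply $n^{-\beta}\le\sigma\le h$ and $h^{\beta-1}\le1/\Lambda$, so a large $\Lambda$ makes $h$ as small as needed. In particular, every admissible $p$ satisfies $\|p(v)-p(v')\|\ge\|v-v'\|/(2L)$ on $[0,h]^d$. All its derivatives are bounded there by a constant.

\emph{Step 1: two events of high probability.} The admissible maps form a bounded subset of a fixed finite-dimensional space. They have a $\sigma$-net for the supremum norm on $[0,1]^d$ with at most $n^C$ elements. For each $p$ in the net, the $3\sigma$-neighborhood of $p([0,h]^d)$ is covered by $C(h/\sigma)^d$ balls of radius $4\sigma$. By Lemma~\ref{lem:mass}, the probability that it contains at least $N_1$ points $X_i$ with $\lid_i>d$ is at most
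\[
 (Cnh^d\sigma^{\delta_j})^{N_1}\le(Cn^{-\gamma})^{N_1}.
\]
For $N_1$ and $n_0$ large, the following event thus has probability at least $1-n^{-A}/2$.
\begin{enumerate}
\item[(E1)] For every admissible $p$, fewer than $N_1$ points $X_i$ with $\lid_i>d$ lie within distance $2\sigma$ of $p([0,h]^d)$.
\end{enumerate}
Next, consider the cubes of a grid of side $h/(4N)$ that lie in $[0,1]^d$. There are at most $(4N)^dn$ of them. On a given $d$-dimensional sheet, each contains no parameter $U_i$ with probability at most $\exp\{-nw(h/4N)^d\}\le n^{-\Lambda/(4N)^d}$. For $\Lambda$ large, the following event also has probability at least $1-n^{-A}/2$.
\begin{enumerate}
\item[(E2)] On every $d$-dimensional sheet, every axis-parallel cube of side $h/(2N)$ in $[0,1]^d$ contains the parameter of an observation from that sheet.
\end{enumerate}
Assume (E1) and (E2) from now on.

\emph{Step 2: proof of (a).} Let $g$ parametrize a $d$-dimensional sheet, and let $u\in[0,1]^d$. Choose a cube $u_1+[0,h]^d\subset[0,1]^d$ that contains $u$. The Taylor polynomial $p$ of $g(u_1+\cdot)$ is admissible and has error at most $C_Th^\beta$ on $[0,h]^d$. Since $\eta+C_Th^\beta\le\sigma$, it is supported by (E2). For the same reason, every point within $\eta$ of $g(u)$ is within $\sigma$ of $p(u-u_1)\in\widehat S$.

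\emph{Step 3: a supported patch shares many points with one sheet.} Let $p$ be supported. Keep the $N^d$ subcubes whose indices are all even. They are at mutual distance at least $h/(2N)$. Each such $R$ contains a point $v_R$ for which some latent point $X_R\in\{X_1,\dots,X_n\}$ satisfies $\|X_R-p(v_R)\|\le2\sigma$. If $\Lambda\ge32LN$, the points $X_R$ are at mutual distance at least
\[
 \frac h{4LN}-4\sigma\ge\frac h{8LN}.
\]
They also lie in a ball of radius $Ch$.

By (E1), fewer than $N_1$ of them come from sheets of dimension greater than $d$. On any one sheet, their parameters are $ch/N$-separated and lie in a set of diameter $Ch$. So a sheet of dimension less than $d$ supplies at most $CN^{d-1}$ of them. Choose $N$ with $N_1+CKN^{d-1}\le N^d/2$. Then some $d$-dimensional sheet supplies $X_R$ for a family $\mathcal W$ of at least $N^d/(2K)$ subcubes.

\emph{Step 4: proof of (b).} Apply Lemma~\ref{lem:defining} to that sheet at one of these points. For small $h$, the patch and all the $X_R$ lie in the domain of $F$. For $R\in\mathcal W$ we have $F(X_R)=0$, and so $\|F(p(v_R))\|\le C\sigma$. The map $F\circ p$ has bounded $C^\beta$ norm. Its Taylor polynomial $q$ of degree $\ell$ therefore has error at most $Ch^\beta\le C\sigma$ on $[0,h]^d$. Hence $\|q(v_R)\|\le C\sigma$ for $R\in\mathcal W$.

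Let $m:=\sup_{[0,h]^d}\|q\|$. By equivalence of norms on polynomials and scaling, $q$ is $(Cm/h)$-Lipschitz on $[0,h]^d$. So $\|q\|\le C\sigma+Cm/N$ on $\bigcup_{R\in\mathcal W}R$. This union fills at least a fraction $2^{-d-1}/K$ of the cube, and that fraction does not depend on $N$. Applying (F2) to the coordinates of $q$ gives
\[
 m\le C\sigma+Cm/N.
\]
For $N$ large, this gives $m\le C\sigma$. Thus $\|F\circ p\|\le C\sigma$ on $[0,h]^d$, and Lemma~\ref{lem:defining} yields (b).
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:upper}}

Split the sample into two halves, which changes only constants. The first half builds tests and the second selects among them. Call level $j$ \emph{dense} if $a<\kappa_j/(1+\kappa_j)$ and $\eta<\sigma_j^*$, and \emph{sparse} otherwise. Write $d=d_j$.

\emph{Dense levels.} Put $h_0:=(\log n/n^{1-a})^{1/d}$. For large $n$, we have $\sigma_j=\eta\vee h_0^\beta\le\sigma_j^*$. Apply Lemma~\ref{lem:patch} with any fixed $A\ge\kappa$ and with
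\[
 \gamma:=\frac12\min\Big\{\frac{\kappa_j}{1+\kappa_j}-a,\ \frac{(\beta-1)d}{d+\beta\delta_j}\Big\}>0.
\]
Let $h$ be $4L\Lambda(h_0\vee\eta)$ rounded up to a power of two, and let $\sigma$ be $\eta+C_Th^\beta$ rounded up in the same way. Since $h\to0$ and $\beta>1$, the first two conditions in \eqref{eq:conditions} hold for large $n$. Moreover, $\sigma\asymp\sigma_j$. The third condition holds for large $n$ because
\[
 nh^d\sigma^{\delta_j}\lesssim n^a(\log n)(\sigma_j^*)^{\delta_j}+n(\sigma_j^*)^{d+\delta_j}\lesssim n^{-2\gamma}\log n.
\]

Let $V$ be the set of points of the lattice $(\sigma/\sqrt D)\mathbb Z^D$ within distance $\sigma$ of $\widehat S$. Use the single test $(V,2\sigma)$. On the event of the lemma, (a) shows that every query with label $d$ passes. By (b), $V$ lies within $C\sigma$ of $M_j^+$, which is covered by $C\sigma^{-d}$ balls of radius $\sigma$. Hence $|V|\lesssim\sigma^{-d}$, and the test adds $O(\sigma_j^{\delta_j})$ to the price.

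\emph{Sparse levels.} Here $\sigma_j\ge\sigma_j^*$. Let $\sigma$ be $\sigma_j$ rounded up to a power of two. For each $K$-tuple of maps from the net in (F1), let $V$ be the union of their images of a fixed $\sigma/(2L)$-net of $[0,1]^d$ with $O(\sigma^{-d})$ points. List all the tests $(V,3\sigma)$, with equal weights. Each adds $O(\sigma_j^{\delta_j})$ to the price.

Some tuple approximates all the $d$-dimensional maps of $P$ to within $\sigma$. Since $\eta\le\sigma$, every query with label $d$ passes the corresponding test. The logarithm of the number of tests is
\[
 O(\sigma_j^{-d/\beta})=O(n\sigma_j^{\delta_j}),
\]
where the last step uses $\sigma_j\ge\sigma_j^*$.

\emph{Combining the levels.} Let $\Phi$ consist of all the rules formed from these tests, with product weights. With probability $1-O(n^{-A})$ over the first half, some $\phi\in\Phi$ satisfies
\[
 P(\phi(Y)>\lid)=0,\qquad b(\phi)\lesssim\rho_n,\qquad\log(1/\pi(\phi))\lesssim n\rho_n.
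\]
The exceptional event adds $O(n^{-A})=O(\rho_n)$ to the risk.

If all levels are dense, $\Phi$ has one element, and its conditional risk is at most $d_J^2b(\phi)\lesssim\rho_n$. If some level is sparse, then $\rho_n\gtrsim1/n$. Theorem~\ref{thm:oracle}, applied conditionally to the second half, again gives risk $\lesssim\rho_n$. Together with Theorem~\ref{thm:lower}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:adapt}}

\emph{Part (i).} At each level we list two families of tests from Appendix~\ref{app:upper}, always with $\sigma=2^{-m}\ge\eta$ for an integer $m\ge0$.

The first family consists of the lattice tests built from supported patches, for all degrees $\ell\ge1$, all $N\ge1$ and all $h=2^{-i}$, $i\ge1$. Such a test has weight $c\{\ell Ni(m+1)\}^{-2}$. The second consists of the net tests for every smoothness $\beta'=1+i/\lceil\log n\rceil$, $i\ge1$. The weight $c\{i(m+1)\}^{-2}$ is divided equally among the tuples. For a small absolute constant $c$, the weights sum to at most one. Neither family depends on $\beta$ or $a$. Form all rules from these tests, with product weights, and minimize \eqref{eq:criterion} on the second half of the sample.

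At a dense level, the test used in Appendix~\ref{app:upper} belongs to the first family, with $\ell,N=O(1)$ and $i,m=O(\log n)$. The logarithm of its inverse weight is $O(\log\log n)$.

At a sparse level, take the largest listed $\beta'\le\beta$. For large $n$, it has $\lceil\beta'\rceil=\lceil\beta\rceil$, and every map of $P$ has $C^{\beta'}$ norm at most $2L$. Since $\sigma_j\ge1/n$ and $\beta-\beta'\le1/\log n$, we have $\sigma_j^{-d_j/\beta'}\lesssim\sigma_j^{-d_j/\beta}$. So the second family contains a test that is passed by every query with label $d_j$ and adds $O(\sigma_j^{\delta_j})$ to the price. The logarithm of its inverse weight is $O(n\sigma_j^{\delta_j}+\log\log n)$.

Theorem~\ref{thm:oracle} now gives the bound, with the exceptional event handled as before.

\emph{Part (ii).} Choose $j$ with $\kappa_j=\kappa$. Use the construction of Appendix~\ref{app:lower} with $\omega=n^{-a}/4$ and $1/h=\lceil n^{(1-a)/d_j}\rceil$. Then $4\omega nh^{d_j}\le1$, $\omega h^{d_j}\asymp1/n$ and $h^{\beta\delta_j}\asymp n^{-(1-a)\kappa}$.

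Apply Lemma~\ref{lem:cell} to each cell, with all other coordinates of $\xi$ equal to zero, so that $P^0=P_0$. If $\alpha_-\ge\frac14$ for every cell, then summing over the cells gives $\cR_n(\widehat d,P_0)\gtrsim n^{-(1-a)\kappa}$. The hypothesis excludes this when $c$ is small. So some cell has $\alpha_+\ge\frac14$, and for that cell some $P^\theta$ has risk $\gtrsim1/n$.\qed

\section{Proof of Theorem~\ref{thm:instance}}

\emph{Part (i).} All levels are dense. Use the rule of Appendix~\ref{app:upper}, with $A\vee\kappa$ in place of $A$. On the event of Lemma~\ref{lem:patch}, it never overestimates. Each set $V$ lies in a lattice whose mesh is comparable to the scale $s$ of its test, so
\[
 \sum_{v\in V}e^{-\|y-v\|^2/(2s^2)}\le Ce^{-\dist(y,V)^2/(4s^2)}.
\]
A point that passes test $j$ is therefore within $Cs$ of $V$, and hence within $C\sigma_j$ of $M_j^+$. Summing over $j$ gives the bound.

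\emph{Part (ii).} Put $d=d_j$, $h=n^{-1/d}$ and $\epsilon=c_0h^\beta$. For each sheet with $e_k\ge d$, tile $\R^{e_k}$ by cubes of side $h$, with an independent uniform shift. Replace $g_k$ by $g_k+\epsilon\sum_R\psi_R\xi_R$, where the $\xi_R$ are independent and uniform in the unit ball of $\R^D$. By \eqref{eq:bump}, this defines a prior on $\mathcal N_j(P)$.

Call a cube \emph{empty} if it contains no training parameter from its sheet. Condition on the shifts, on all training pairs $(k_i,U_i)$, and on the $\xi_R$ of the nonempty cubes. The training sample is then fixed. A query whose parameter $(k,u)$ lies in the core of an empty cube is conditionally uniform on $B(g_k(u),\epsilon)$.

Call a parameter $(k,u)$ with $e_k>d$ \emph{free} if two conditions hold. First, $u$ lies in the core of an empty cube. Second, there is a parameter $(k',u')$ with $e_{k'}=d$ and $\|g_k(u)-g_{k'}(u')\|\le\epsilon/4$ such that $B(u',\epsilon/(4L))$ lies in the core of an empty cube.

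The shifts of different sheets are independent, $\epsilon/h\to0$, and each cube has mass at most $L/n$. So every parameter with $e_k>d$ and $\dist(g_k(u),M_j)\le\epsilon/4$ is free with probability at least $2^{-D}4^{-D}(1-2L/n)^n\ge c$.

The conditional law of the queries with label greater than $d$ dominates the density
\[
 p(y):=\frac1{\vol B(0,\epsilon)}\sum_k\int_{(k,u)\text{ free}}f_k(u)\,\mathbf 1\{\|y-g_k(u)\|\le\epsilon/2\}\,\dd u.
\]
By Lemma~\ref{lem:mass}, $p\le C\epsilon^{d+1-D}$. Suppose that $p(y)>0$, and let $(k',u')$ be attached to a free parameter that contributes to $p(y)$. The parameters in $B(u',\epsilon/(4L))\cap[0,1]^d$ have mass at least $c\epsilon^d$, and $g_{k'}$ maps them to within $\epsilon$ of $y$. Hence, on $\{p>0\}$, the conditional law of the queries with label $d$ dominates the density $c\epsilon^{d-D}$. For large $n$, it therefore dominates $p$ as well.

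At each $y$, the estimator loses at least $\frac14$ against one of these two kinds of query. The Bayes risk is thus at least
\[
 \frac14\,\E\int p(y)\,\dd y=\frac{2^{-D}}4\,\E\sum_k\int_{(k,u)\text{ free}}f_k(u)\,\dd u\gtrsim\Theta_j(M_j,\epsilon/4).
\]
This proves the theorem.\qed

\end{document}
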